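# The log-Sobolev constant of the hyperbolic Gaussian equals its spectral gap

Claude

*Autonomous unpublished manuscript*

## Abstract

The confined diffusion $dX_t=-\frac c2\nabla r^2\,dt+\sqrt2\,dB_t$ on hyperbolic space $\mathbb H^n$ has invariant law $\mu_c\propto e^{-cr^2/2}\,d\mathrm{vol}$. Its spectral gap $\lambda_1(c)$ governs the decay of variance. We ask whether relative entropy decays at the same rate, and prove that it does. For every $n\ge2$ and $c>0$, the optimal logarithmic Sobolev constant of $\mu_c$ equals $\lambda_1(c)$, and only constant functions attain equality. This includes the range $c\le n-1$, where the Bakry–Émery criterion gives no bound. The proof polarises the tensor square of a minimiser to show that the minimiser is totally positive in radius and angle. A Pohozaev identity built from the first eigenfunction then forces it to be constant. For $1<p<q<\infty$, the semigroup is therefore a contraction from $L^p$ to $L^q$ exactly when $e^{2\lambda_1(c)t}\ge(q-1)/(p-1)$. Unlike the Euclidean Ornstein–Uhlenbeck semigroup, it becomes bounded strictly before it becomes contractive.

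## 1 Introduction

A score based generative model starts its sampler from the invariant law of a forward diffusion, although the forward process has only run for a finite time. The resulting error is commonly measured in relative entropy, whose decay is controlled by a logarithmic Sobolev inequality. For the Ornstein–Uhlenbeck (OU) process on $\mathbb R^n$, the theorems of Nelson and Gross [2, 3] identify the best constant in that inequality with the spectral gap.

On $\mathbb H^n$, the source paper [1] studies the generator $L_c=\Delta-\frac c2\nabla r^2\cdot\nabla$, where $r$ is the distance to a base point. It locates the gap $\lambda_1(c)$ in the first spherical harmonic sector and shows that it is exponentially small as $c\downarrow0$. These are statements about $L^2(\mu_c)$. They leave open whether a concentrated data law can lose its entropy more slowly than a small perturbation along the first harmonic. Let $\alpha(c)$ be the largest constant such that
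$$\alpha(c)\,\mathrm{Ent}_{\mu_c}(f^2)\le2\int|\nabla f|^2\,d\mu_c\quad\text{for all }f,\qquad \mathrm{Ent}_\mu(\varphi)=\int\varphi\log\frac{\varphi}{\int\varphi\,d\mu}\,d\mu .$$
Linearisation gives $\alpha(c)\le\lambda_1(c)$. Our question is whether equality holds. We prove the following, for all $n\ge2$ and $c>0$.

- **The slowest mode is concave (Section 2).** Its radial profile is strictly increasing and strictly concave, and $c-\frac23(n-1)<\lambda_1(c)<c$.
- **The two constants agree (Section 3).** We have $\alpha(c)=\lambda_1(c)$, with no nonconstant extremals (Theorem 3.1). The main tool is a total positivity theorem for minimisers (Proposition 3.3).
- **The forward process has sharp entropy and smoothing bounds (Section 4).** We obtain the optimal entropy decay rate, the optimal transport-entropy constant and the exact hypercontractive time.

**Related work.** Bakry–Émery theory [4] gives $\alpha(c)\ge c-(n-1)$, and positivity of $\alpha(c)$ for every $c$ follows from Wang's criterion [5]. The closest results are those of Do, Ganguly, Lam and Lu. They prove a Gaussian log-Sobolev inequality on $\mathbb H^n$ by U-bounds [6, Theorem 1.10]. For $c=1$ they obtain the Euclidean gradient coefficient at the price of an additional potential term that grows linearly in $r$ [7, Theorem 1.4]. To our knowledge, $\alpha(c)$ had not been identified for any $n\ge2$ and $c>0$.

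Equality with the gap is classical on spheres [8] and was recently proved on all cycles of length at least four [9]. Dolbeault, Esteban and Loss [10] proved a related principle, that linear stability decides global optimality, for the Caffarelli–Kohn–Nirenberg inequalities. In those settings the critical eigenfunction is explicit. Here we use only its shape.

Studying a minimiser goes back to Rothaus [11], and passing to two copies of an extremal to Lieb and Carlen [12, 13]. We also use polarisation [14], a two particle comparison in the spirit of Karlin and McGregor [15], and an identity of Pohozaev and Kazdan–Warner type [16]. We have not found the weighted polarisation argument of Appendix B.2 elsewhere.

## 2 The hyperbolic Gaussian and its slowest mode

Fix $n\ge2$ and $c>0$, and write $\mu,L,\lambda_1$ for $\mu_c,L_c,\lambda_1(c)$. Put $m=n-1$ and $V(r)=\sinh^{-2}r$. In polar coordinates $(r,\theta)$ about the base point $o$, with $\sigma$ the uniform law on $S^{n-1}$,
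$$d\mu=\rho(r)\,dr\,d\sigma,\qquad \rho\propto\sinh^m(r)\,e^{-cr^2/2},$$
$$L=\mathcal R+V\Delta_{S},\qquad \mathcal R=\partial_r^2+a\,\partial_r,\qquad a=m\coth r-cr .$$
Let $\mathcal E(f)=\int|\nabla f|^2d\mu$, with domain $H^1(\mu)$. We write $z=\theta_1=\cos\phi$, and also use $\sigma$ for the law of $z$, which is proportional to $(1-z^2)^{m/2-1}dz$.

We take two facts from [1, Proposition 3.3 and Appendix B.3]. The first is the commutation identity
$$(\mathcal Rw)'=\mathcal Rw'-(mV+c)\,w'. \tag{1}$$
The second is that $\lambda_1>0$ has an eigenfunction $\psi=g(r)z\in H^1(\mu)$ with $g>0$ on $(0,\infty)$. Thus
$$-\mathcal Rg+mVg=\lambda_1g. \tag{2}$$

**Proposition 2.1 (The slowest mode is increasing and concave).** *We have $g'>0$ and $g''<0$ on $(0,\infty)$, and*
$$c-\tfrac23(n-1)<\lambda_1(c)<c .$$

The proof is in Appendix A. Together with the upper bound $\lambda_1(c)\le c-\frac23(n-1)+o(1)$ of [1, Theorem 3.5], it also gives $\lambda_1(c)-c\to-\frac23(n-1)$ as $c\to\infty$, as predicted there.

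## 3 The log-Sobolev constant equals the gap

**Theorem 3.1 (The sharp Gaussian inequality on $\mathbb H^n$).** *For every $n\ge2$, $c>0$ and $f\in H^1(\mu_c)$,*
$$\mathrm{Ent}_{\mu_c}(f^2)\le\frac2{\lambda_1(c)}\int|\nabla f|^2\,d\mu_c .$$
*The constant is optimal, and equality holds only for constant $f$.*

The four subsections below state the steps. Their proofs are in Appendix B.

### 3.1 A minimiser exists and has an axis

For $0<\lambda<c$ consider
$$j(\lambda)=\inf\Big\{\mathcal E(f)-\tfrac\lambda2\,\mathrm{Ent}_\mu(f^2):\ f\in H^1(\mu),\ \|f\|_{L^2(\mu)}=1\Big\}. \tag{3}$$
Call a minimiser *axial* if it is nonnegative, depends only on $(r,z)$, and is nondecreasing in $z$.

**Proposition 3.2 (Axial minimisers).** *Let $0<\lambda<c$.*

*(i) The infimum (3) is finite and attained. For every minimiser $f$, some axial minimiser has the same distribution under $\mu$ as $|f|$.*

*(ii) An axial minimiser is smooth and positive, and for some $\beta\in\mathbb R$ it solves*
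$$-Lf=N(f),\qquad N(t)=\lambda t\log t+\beta t. \tag{4}$$
*Moreover $(f+|\nabla f|)\,e^{-cr^2/4}=O(e^{-br})$ for every $b>0$.*

*(iii) If an axial minimiser is not constant, then $f_z/\sinh r$ extends to a positive continuous function on $\mathbb H^n$.*

### 3.2 Minimisers are totally positive

A positive function $k(r,z)$ is *totally positive of order two* (TP₂) if
$$k(r,z)\,k(r',z')\ge k(r,z')\,k(r',z)\qquad\text{whenever } r>r'\text{ and } z>z'.$$
For smooth $k$ this says that $k_r/k$ is nondecreasing in $z$.

**Proposition 3.3 (Angular bias increases with the radius).** *Let $0<\lambda<c$ and let $f$ be a nonconstant axial minimiser. Then $f$ and $f_z$ are both TP₂. Moreover $f$ is convex in $z$, and $f_{zz}\not\equiv0$.*

The proof rearranges $f(r,z)f(r',z')$ by exchanging the angles while keeping the radii. This exchange does not preserve the product Dirichlet form. It does preserve the form in which the energy of each particle is weighted by $V$ at the *other* particle's radius. Since $V$ is decreasing, the rearrangement lowers the correspondingly weighted deficit.

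### 3.3 The energy leans towards the pole

**Corollary 3.4 (Two signed moments).** *Under the hypotheses of Proposition 3.3, for every $r>0$,*
$$\int z\,f_r^2\,d\sigma\ge0\qquad\text{and}\qquad\int z\,f_\phi^2\,d\sigma\ge0 .$$
*The second inequality is strict on a nonempty open set of radii.*

### 3.4 The first eigenfunction forbids this imbalance

**Proposition 3.5 (A balance law at $\lambda=\lambda_1$).** *There are functions $w_1,w_2>0$ on $(0,\infty)$, depending only on $n$ and $c$, such that every axial minimiser for $\lambda=\lambda_1$ satisfies*
$$\int z\,\big(w_1(r)f_r^2+w_2(r)V(r)f_\phi^2\big)\,d\mu=0 .$$

The weights are the radial and tangential compression rates of a vector field whose weighted divergence is $-\psi$. Their positivity comes from $g''<0$. On $\mathbb R^n$ the profile $g$ is linear, the field is a translation and both weights vanish, which is why nonconstant extremals can exist there.

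*Proof of Theorem 3.1.* Since $\lambda_1<c$, Proposition 3.2 applies with $\lambda=\lambda_1$. By Corollary 3.4 and Proposition 3.5, every axial minimiser is constant. Hence $j(\lambda_1)=0$, which is the inequality. If $f$ attains equality, Proposition 3.2(i) shows that $|f|$ is constant. Then $f$ is constant, since $f\in H^1_{\mathrm{loc}}$. Optimality is the bound $\alpha(c)\le\lambda_1(c)$. ∎

## 4 From the inequality to the forward process

Let $P_t=e^{tL}$. Both corollaries hold for all $n\ge2$ and $c>0$, and are proved in Appendix D.

**Corollary 4.1 (Entropy is forgotten at the spectral rate).** *For every law $\nu$ with $\mathrm{KL}(\nu\,|\,\mu_c)<\infty$ and every $t\ge0$,*
$$\mathrm{KL}(\nu P_t\,|\,\mu_c)\le e^{-2\lambda_1(c)t}\,\mathrm{KL}(\nu\,|\,\mu_c),\qquad W_2(\nu,\mu_c)^2\le\frac2{\lambda_1(c)}\mathrm{KL}(\nu\,|\,\mu_c).$$
*In neither inequality can $\lambda_1(c)$ be increased. If the exact time reversal over $[0,T]$ is started from $\mu_c$ instead of $\nu P_T$, its output law $\hat\nu$ satisfies $\mathrm{KL}(\nu\,|\,\hat\nu)\le e^{-2\lambda_1(c)T}\mathrm{KL}(\nu\,|\,\mu_c)$.*

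The gaps tabulated in [1] are therefore also log-Sobolev constants. On $\mathbb H^2$ at $c=1$, for example, the Bakry–Émery bound is zero, while the numerical gap is $0.565$.

**Corollary 4.2 (Nelson's time splits in two).** *Let $1<p<q<\infty$ and $\tau=\frac12\log\frac{q-1}{p-1}$. The norm of $P_t:L^p(\mu_c)\to L^q(\mu_c)$ is*

- *infinite for $t<\tau/c$;*
- *finite and greater than one for $\tau/c<t<\tau/\lambda_1(c)$;*
- *equal to one for $t\ge\tau/\lambda_1(c)$.*

*It exceeds one for every $t<\tau/\lambda_1(c)$.*

The middle interval is nonempty by Proposition 2.1. For the Euclidean OU process it is empty [2].

## 5 Limitations and open problems

Theorem 3.1 identifies $\alpha(c)$ with a one dimensional eigenvalue, for which we have no closed form. We do not decide whether $P_t$ is bounded at $t=\tau/c$, and we do not quantify how close near extremals are to constants. The proof uses the full rotation group and the quadratic potential, so other symmetric spaces and other confinements remain open. The sampler bound concerns initialisation only: it assumes an exact score, continuous time and data of finite relative entropy.

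## A Proofs for Section 2

### A.1 Proof of Proposition 2.1

The function $\psi$ is smooth, so $g$ extends to a smooth odd function. Hopf's lemma on the half-space $\{z>0\}$ gives $g'(0)>0$. Since $g,g'\in L^2(\rho)$, the function $(1+r)(g+|g'|)\rho$ is integrable. The boundary terms at infinity below therefore vanish along a sequence.

**Monotonicity.** By (2), $(\rho g')'=(mV-\lambda_1)\rho g$. Thus $\rho g'$ first increases strictly from $0$ and then decreases strictly to $0$. Hence $g'>0$.

**The eigenvalue.** We have $(-\mathcal R+mV)r=cr-m(r\coth r)'$. Testing (2) against $r$ gives
$$(c-\lambda_1)\int_0^\infty rg\rho\,dr=m\int_0^\infty(r\coth r)'\,g\rho\,dr .$$
The partial fraction expansion of $\coth$ gives
$$0<(r\coth r)'=4r\sum_{i\ge1}\frac{i^2\pi^2}{(r^2+i^2\pi^2)^2}<\frac{2r}3 .$$
Therefore $\delta:=c-\lambda_1$ lies in $(0,2m/3)$.

**Concavity.** Put
$$\Theta=(2m+\delta\sinh^2r)\tanh r,\qquad Y=\Theta g'-2mg,\qquad b=\delta(2\cosh^2r+1)-2m .$$
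Differentiating (2) by means of (1), and differentiating $Y$, we obtain
$$(\rho g'')'=\rho\,V\coth(r)\,Y,\qquad Y'=\Theta g''+b\tanh^2(r)\,g' . \tag{5}$$
The function $b$ is increasing, and $b(0)=3\delta-2m<0$. The leading Taylor coefficients in (5) give $(m+3)g'''(0)=b(0)g'(0)<0$. So $g''<0$ for small $r>0$.

Suppose that $g''$ has a first positive zero $r_1$. The first equation gives $Y(r_1)\ge0$. If $b(r_1)\le0$, the second gives $Y'<0$ on $(0,r_1)$, which is impossible since $Y(0)=0$. Hence $b>0$ on $[r_1,\infty)$ and $Y'(r_1)>0$.

It follows that $Y$ and $\rho g''$ are positive just after $r_1$. By (5) both increase as long as both are positive, so they increase on all of $(r_1,\infty)$. But (2) shows that $\rho g''$ is integrable at infinity, a contradiction. ∎

### A.2 A radial maximum principle

Let $\chi_\varepsilon(r)$ be the piecewise linear cutoff that equals $1$ on $[2\varepsilon,1/\varepsilon]$ and vanishes outside $[\varepsilon,1+1/\varepsilon]$.

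**Lemma A.1.** *Let $w,y\in C^2(0,\infty)$ with $w>0$, $y\in L^2(\rho)$ and $y=O(r)$ at $0$. Let $\kappa$ be continuous and positive. If*
$$-\mathcal Ry+\frac{\mathcal Rw}{w}\,y+\kappa y\ge0,$$
*then $y\ge0$.*

*Proof.* The ratio $t=y/w$ satisfies $-(\rho w^2t')'+\kappa\rho w^2t\ge0$. Testing against $\chi_\varepsilon^2t_-$ gives
$$\int\kappa\chi_\varepsilon^2y_-^2\rho\,dr\le\int(\chi_\varepsilon')^2y^2\rho\,dr\longrightarrow0 .\qquad∎$$

## B Proofs for Section 3

### B.1 Proof of Proposition 3.2

**Existence.** Write $\mu=e^{-W}\mathrm{vol}$ and $u=fe^{-W/2}$. This identifies $H^1(\mu)$ with $\{u\in H^1(\mathbb H^n):ru\in L^2\}$. On the unit sphere of $L^2$, the functional in (3) becomes
$$\int\Big(|\nabla u|^2+Uu^2-\frac\lambda2u^2\log u^2\Big)d\mathrm{vol},\qquad U=\frac{c(c-\lambda)}4r^2-\frac{cm}2\,r\coth r+\text{const}.$$
The Gagliardo–Nirenberg inequality gives
$$\int u^2\log_+u^2\le C\int|u|^{2+2/n}\le C'\|u\|_{H^1}.$$
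Since $U$ grows quadratically, the infimum is finite and minimising sequences are bounded in $H^1(\mu)$. A subsequence converges weakly there, almost everywhere, and strongly in $L^2\cap L^{2+2/n}(\mathrm{vol})$. The positive part of $u^2\log u^2$ passes to the limit, and Fatou's lemma handles the negative part. The limit is a minimiser.

**Symmetrisation.** On each sphere about $o$, replace $|f|$ by its rearrangement as a nondecreasing function of $z$. This preserves the distribution. By the spherical Pólya–Szegő inequality it does not increase the angular energy [14]. Rearrangement is a contraction in $L^2(\sigma)$, so difference quotients in $r$ show that it does not increase the radial energy. This proves (i).

**Regularity and decay.** The Euler–Lagrange equation is (4), or equivalently
$$-\Delta u+Uu=\lambda u\log u+\beta u .$$
In particular $-\Delta u\le C(1+u^{2/n})u$ with $u^{2/n}\in L^n$. The local subsolution estimate on unit balls shows that $u$ is bounded, and elliptic regularity gives $u\in C^2$. The strong maximum principle holds for the nonlinearity $u\log u$, because $\int_0(t^2|\log t|)^{-1/2}dt=\infty$ [11, 17]. Thus $u$ is positive, and hence smooth.

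We now have $-\Delta u+(U-C)u\le0$. Testing against $e^{2\min(br,T)}u$ gives
$$\int(U-C-b^2)\,e^{2\min(br,T)}u^2\,d\mathrm{vol}\le0 .$$
Letting $T\to\infty$ shows that $e^{br}u\in L^2$ for every $b$. The subsolution estimate makes this decay pointwise. Since $|\Delta u|\le C(1+r^2)\sqrt u$, interior gradient estimates give the same decay for $\nabla u$. This proves (ii).

**The spherical mean.** Let $\bar f(r)=\int f\,d\sigma$ and $\mathcal H(r)=\mathrm{Ent}_\sigma(f/\bar f)$. Averaging (4) gives
$$-\mathcal R\bar f=(\lambda\log\bar f+\lambda\mathcal H+\beta)\bar f .$$
By (1), the derivative $y=\bar f'$ satisfies
$$-\mathcal Ry+\frac{\mathcal R\bar f}{\bar f}\,y+(mV+c-\lambda)\,y=\lambda\mathcal H'\bar f . \tag{6}$$
Also $y\in L^2(\rho)$ and $y=O(r)$ at $0$. If $f$ is radial then $\mathcal H=0$, and Lemma A.1 applied to $\pm y$ shows that $f$ is constant.

**Strict monotonicity.** Suppose that $f$ is not radial. Differentiating (4) along rotations in the $(\theta_1,\theta_2)$ plane shows that the smooth function $\theta_2f_z$ solves
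$$-L(\theta_2f_z)=N'(f)\,\theta_2f_z .$$
It is nonnegative and not identically zero on the half-space $\{\theta_2>0\}$, and it vanishes on the boundary. The function $\theta_2\sinh r$ is a smooth defining function for that half-space. By the strong maximum principle and Hopf's lemma, their quotient $f_z/\sinh r$ is continuous and positive up to the boundary. This proves (iii). ∎

### B.2 Proof of Proposition 3.3: total positivity of $f$

**Two copies.** Write $x=(r,z)$ and $x'=(r',z')$, and put
$$F=f(r,z)f(r',z'),\qquad\tilde F=f(r,z')f(r',z).$$
Let $G=\max(F,\tilde F)$ where $(r-r')(z-z')\ge0$, and $G=\min(F,\tilde F)$ elsewhere. We must show that $G=F$.

The function $G$ is symmetric under $x\leftrightarrow x'$. It is locally Lipschitz in $(r,\phi,r',\phi')$, because $F=\tilde F$ when $r=r'$ or $z=z'$. At the two points $(z,z')$ and $(z',z)$, it either keeps or exchanges the values of $F$. Hence, for almost every $(r,r')$, each of
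$$G^2,\qquad G^2\log G^2,\qquad G_{r'}^2,\qquad G_\phi^2+G_{\phi'}^2 \tag{7}$$
has the same $\sigma\otimes\sigma$ integral as the corresponding expression in $F$.

Put $h=\log f^2$ and $I(s)=h(s,z)-h(s,z')$. By Proposition 3.2(iii), $I(s)>0$ when $z>z'$. Also
$$\log(\tilde F^2/F^2)=I(r')-I(r).$$
For $r>r'$, therefore, $G$ differs from $F$ exactly on
$$\Omega_{r,r'}=\{(z,z'):z>z',\ I(r')>I(r)\}$$
and on its mirror image under $z\leftrightarrow z'$.

**The weighted deficit.** The functional
$$\mathcal E(\varphi)-\tfrac\lambda2\mathrm{Ent}_\mu(\varphi^2)-j(\lambda)\|\varphi\|_2^2$$
is nonnegative on $H^1(\mu)$ and vanishes at $\varphi=F(x,\cdot)$. Evaluate it at $G(x,\cdot)$, subtract its value at $F(x,\cdot)$, and integrate against $V(r)\,d\mu(x)$ over $r>\varepsilon$. Admissibility of $G(x,\cdot)$ is checked in the next step. The mass and joint entropy terms cancel by (7). With $M(x)=\int G^2\,d\mu(x')$, we are left with
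$$0\le T_1+\tfrac\lambda2T_2, \tag{8}$$
where
$$T_1=\iint_{r>\varepsilon}V(r)\big(|\nabla_{x'}G|^2-|\nabla_{x'}F|^2\big)\,d\mu\,d\mu,$$
$$T_2=\int_{r>\varepsilon}V\,\big(M\log M-f^2\log f^2\big)\,d\mu .$$

**The energy term.** The radial derivatives in $T_1$ cancel by (7). The angular derivatives carry the symmetric weight $V(r)V(r')$. On $\{r,r'>\varepsilon\}$ we may therefore replace $G_{\phi'}^2$ by $\frac12(G_\phi^2+G_{\phi'}^2)$, and likewise for $F$. This region contributes zero, again by (7). What remains is at most
$$\iint_{\{r'\le\varepsilon<r,\ G\ne F\}}V(r)V(r')\,f_\phi(r,z')^2f(r',z)^2\,d\mu\,d\mu .$$
On this set $|h(r,z)-h(r,z')|\le|I(r')|\le Cr'$, because $h$ is smooth at $o$. Since $h(r,\cdot)$ is monotone, the integral of $|h_\phi(r,z')|\,d\phi'$ over such $z'$ is at most $2Cr'$. Using $f_\phi^2=\frac12f|f_\phi||h_\phi|$, we get
$$T_1\le C\int_0^\varepsilon r'V(r')\rho(r')\,dr'\int_0^\infty V\max_z(f|f_\phi|)\,\rho\,dr=O(\varepsilon). \tag{9}$$
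The last integral is finite by Proposition 3.2(ii) and because $f_\phi=O(r)$ at $0$.

For fixed $x$, the same estimate shows that $G(x,\cdot)$ has finite energy near $o$. It is bounded there, and Proposition 3.2(ii) controls it at infinity. So it belongs to $H^1(\mu)$.

**The entropy term.** Let $\bar\nu$ be the law of $r$ under $f^2\mu$, and let $\nu_r$ be the conditional law of $z$. Under $G^2\mu\otimes\mu$ the two radii are independent with law $\bar\nu$. Let $Q=Q_{r,r'}$ be the conditional law of $(z,z')$, with marginals $Q^1,Q^2$.

Write $H$ for relative entropy with respect to $\sigma$ or $\sigma\otimes\sigma$, and set $S(r,r')=H(Q^1)-H(\nu_r)$. By symmetry, $S(r',r)=H(Q^2)-H(\nu_{r'})$. Superadditivity of $H$ and (7) give
$$H(Q^1)+H(Q^2)\le H(Q)=H(\nu_r)+H(\nu_{r'}).$$
Thus $S$ is $\bar\nu\otimes\bar\nu$ integrable, and
$$S(r,r')+S(r',r)\le0. \tag{10}$$
Under $M\mu$, the conditional law of $z$ given $r$ is the mixture $\int Q^1_{r,r'}\,d\bar\nu(r')$. Convexity of $H$ gives
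$$T_2\le\iint_{r>\varepsilon}V(r)\,S(r,r')\,d\bar\nu\,d\bar\nu . \tag{11}$$

Next we show that the inner particle loses relative entropy. For $r>r'$, the difference $Q-\nu_r\otimes\nu_{r'}$ is a measure $\omega$ with positive density on $\Omega_{r,r'}$, minus its mirror image. Consequently
$$\mathrm{KL}(Q^2\,|\,\nu_{r'})\le\mathrm{KL}(Q\,|\,\nu_r\otimes\nu_{r'})=\int\big(I(r')-I(r)\big)\,d\omega,$$
$$\int h(r',\cdot)\,d(Q^2-\nu_{r'})=-\int I(r')\,d\omega .$$
The leftmost expressions in these two lines add up to $S(r',r)$. Hence
$$S(r',r)\le-\int I(r)\,d\omega\le0\qquad(r>r'), \tag{12}$$
and $S(r',r)<0$ whenever $\Omega_{r,r'}$ is nonempty.

**Conclusion.** On $\{r'\le\varepsilon<r\}$, (10) gives $S(r,r')\le H(\nu_{r'})\le Cr'\le Cr$. This region contributes at most $C\bar\nu([0,\varepsilon])\int rV\,d\bar\nu=o(1)$ to (11). On $\{r,r'>\varepsilon\}$ we symmetrise and apply (10). With (8) and (9), this gives
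$$0\le o(1)+\iint_{\varepsilon<r'<r}\big(V(r')-V(r)\big)\,S(r',r)\,d\bar\nu\,d\bar\nu .$$
Since $V$ is strictly decreasing, (12) forces $\Omega_{r,r'}$ to be empty for almost every pair $r>r'$. By continuity it is empty for every pair, so $f$ is TP₂. ∎

### B.3 Proof of Proposition 3.3: total positivity of $f_z$ and convexity

**The linearised equation.** Let $k=f_z$, which is smooth and positive on $(0,\infty)\times[-1,1]$. Differentiating (4) in $z$ gives
$$\mathcal Ak=\big(m-\sinh^2(r)\,N'(f)\big)k,\qquad \mathcal A=\sinh^2(r)\,\mathcal R+(1-z^2)\partial_z^2-(m+2)z\,\partial_z .$$
The operator $\mathcal A$ is symmetric for $d\pi=V(1-z^2)\,d\mu$, with no boundary terms at $z=\pm1$. The two particle operator $\mathcal A_2=\mathcal A_x+\mathcal A_{x'}$ commutes with the exchange $z\leftrightarrow z'$.

Put $K=k(r,z)k(r',z')$, $\tilde K=k(r,z')k(r',z)$ and $O=\{r>r',\,z>z'\}$. On $O$ we have $I(r)\ge I(r')>0$ by Appendix B.2. Therefore
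$$\Pi:=\frac{\mathcal A_2\tilde K}{\tilde K}-\frac{\mathcal A_2K}K=\frac\lambda2\big(\sinh^2(r)\,I(r)-\sinh^2(r')\,I(r')\big)>0\quad\text{on }O. \tag{13}$$

**Comparison.** Let $\Gamma$ be the carré du champ of $\mathcal A_2$. Put $\ell=\log(\tilde K/K)$ and $\chi=\chi_\varepsilon(r)\chi_\varepsilon(r')$. The function $\varphi=\mathbf 1_O\,\chi^2\sinh\ell_+$ is Lipschitz, since $\ell=0$ when $r=r'$ or $z=z'$. Integrating by parts against $\pi\otimes\pi$ and completing the square,
$$\int\varphi\,\Pi K\tilde K=-\int K\tilde K\,\Gamma(\varphi,\ell)\le\int K\tilde K\cosh(\ell)\,\Gamma(\chi)=\int K^2\,\Gamma(\chi).$$
The last step uses $K\tilde K\cosh\ell=\frac12(K^2+\tilde K^2)$. The right side is at most
$$2\int(\chi_\varepsilon')^2f_\phi^2\,d\mu\int Vf_\phi^2\,d\mu,$$
which tends to $0$ by Proposition 3.2(ii). Hence $\ell\le0$ on $O$, so $k$ is TP₂.

**Convexity.** Let $r'\downarrow0$ in the TP₂ inequality for $k$. By Proposition 3.2(iii), $k(r',z)/k(r',z')\to1$. Thus $k(r,z)\ge k(r,z')$ for $z>z'$. If $k$ were independent of $z$ for every $r$, we would have $K=\tilde K$, contradicting (13). ∎

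### B.4 Proof of Corollary 3.4

**The angular moment.** We have $f_\phi^2=(1-z^2)k^2$, with $k$ positive and nondecreasing in $z$. Since $\sigma$ is even, $\int zf_\phi^2\,d\sigma\ge0$. The inequality is strict whenever $k(r,\cdot)$ is not constant.

**The mean of $f_r$.** The derivative $\mathcal H'$ in (6) is the covariance of $\log f$ and $f_r/f$ under the law $f\sigma/\bar f$. Both functions are nondecreasing in $z$, so $\mathcal H'\ge0$. Lemma A.1 then gives $\bar f'\ge0$.

**The radial moment.** Fix $r$ and let $v=f_r(r,\cdot)$, so that $\int v\,d\sigma\ge0$. By Proposition 3.3, the functions $v/f$, $v_z/k$ and $k$ are nondecreasing. If $v(-1)\ge0$, then $v$ is nonnegative and nondecreasing, and the claim follows.

Otherwise $v$ has a first zero $z_0\in(-1,1)$, and $v\ge0$ after it. There is $z_*\in[-1,z_0)$ such that $v$ is nonincreasing on $[-1,z_*]$ and nondecreasing on $[z_*,1]$. On the second interval $v_z=(v_z/k)\,k$ is nondecreasing, so $v$ is convex there.

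Consider the nonnegative continuous function $s=v/(z-z_0)$. It is nondecreasing on $[z_*,1]$ by convexity. On $[-1,z_*]$ it is the product of the positive nondecreasing functions $|v|$ and $1/(z_0-z)$. Lemma C.1 now gives $\int zv^2\,d\sigma\ge0$. ∎

### B.5 Proof of Proposition 3.5

**The vector field.** By Proposition 2.1, $g'$ is a bounded smooth radial function on $\mathbb H^n$. Hence $\xi=(c-L)^{-1}g'$ is bounded, smooth and radial, and it lies in $H^1(\mu)$. By (1), the function $w_1=-\xi'$ satisfies
$$-\mathcal Rw_1+(mV+2c)\,w_1=-g''>0 .$$
Lemma A.1 gives $w_1\ge0$. At an interior zero the left side would be nonpositive, so $w_1>0$. Define
$$\eta=\frac{\xi'+a\xi+g}m,\qquad w_2=\eta-\xi\coth r=\frac{\xi'+g-cr\xi}m .$$
From $\mathcal R\xi=c\xi-g'$ and $a'=-(mV+c)$ we get $\eta'=-V\xi$. Hence $w_2'=w_1\coth r$. Since $w_2(0)=0$, it follows that $w_2>0$.

On $\mathbb H^n\setminus\{o\}$ let
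$$X=\xi(r)\,z\,\partial_r+\eta(r)(1-z^2)\,\partial_z .$$
Its divergence with respect to $\mu$ is $(\xi'+a\xi-m\eta)z=-\psi$. The spherical Hessian of $z$ is $-z\,g_S$, where $g_S$ is the round metric. So half the Lie derivative of the hyperbolic metric along $X$ is
$$\xi'z\,dr^2+(\xi+\eta'\sinh^2r)\,dr\,dz+(\xi\coth r-\eta)\,z\sinh^2(r)\,g_S .$$
The mixed term vanishes, and therefore
$$\langle\nabla_{\nabla f}X,\nabla f\rangle=-z\,\big(w_1f_r^2+w_2Vf_\phi^2\big). \tag{14}$$
The function $\eta$ is $O(1/r)$ at $0$ and bounded at infinity. Thus $|X|\le C\cosh r$, $w_2$ is bounded and $w_1=O(1+r)$.

**The identity.** Take $\lambda=\lambda_1$. A primitive of $N$ is $\mathcal N(t)=\frac12tN(t)-\frac{\lambda_1}4t^2$. By (4),
$$\mathcal Q:=\tfrac12|\nabla f|^2-\mathcal N(f)=\tfrac14(L+\lambda_1)f^2,$$
$$\operatorname{div}_\mu\big((Xf)\nabla f-\mathcal QX\big)=\langle\nabla_{\nabla f}X,\nabla f\rangle+\mathcal Q\psi .$$
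Since $L\psi=-\lambda_1\psi$, we also have $\mathcal Q\psi=\frac14\operatorname{div}_\mu(\psi\nabla f^2-f^2\nabla\psi)$. Hence (14) is the $\mu$-divergence of
$$(Xf)\nabla f-\mathcal QX-\tfrac14\big(\psi\nabla f^2-f^2\nabla\psi\big).$$
Integrate over $\{\varepsilon<r<R\}$. The inner flux is $O(\varepsilon^m)$, and the outer flux tends to zero by Proposition 3.2(ii). So (14) has integral zero. ∎

## C An inequality on the interval

**Lemma C.1.** *Let $m\ge1$ be an integer and $d\sigma\propto(1-z^2)^{m/2-1}dz$. Let $v=(z-z_0)s$, where $z_0\in(-1,1)$ and $s$ is continuous, nonnegative and nondecreasing on $[-1,1]$. If $\int v\,d\sigma\ge0$, then $\int zv^2\,d\sigma\ge0$.*

*Proof.* If $z_0\le0$, then $|v(z)|\ge|v(-z)|$ for $z\ge0$, and the claim follows. Assume $z_0>0$.

**Comparing the two halves.** Fix $\zeta\in[0,z_0]$. The function $v_+/(z-\zeta)$ is nondecreasing on $(\zeta,1]$. Apply Chebyshev's correlation inequality and then Jensen's inequality for the normalised measure $(z-\zeta)_+\sigma$. This gives
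$$\int_0^1zv^2\,d\sigma\ge\kappa_+\Big(\int v_+\,d\sigma\Big)^2,\qquad\kappa_+=\frac{\int_\zeta^1z(z-\zeta)^2\,d\sigma}{\big(\int_\zeta^1(z-\zeta)\,d\sigma\big)^2}.$$
The function $|v(-t)|/(t+\zeta)$ is nonincreasing on $(0,1]$, so it is a positive mixture of indicators of intervals $(0,\tau]$. Minkowski's inequality gives
$$\int_{-1}^0|z|v^2\,d\sigma\le\kappa_-\Big(\int v_-\,d\sigma\Big)^2,\qquad\kappa_-=\sup_{0<\tau\le1}\frac{\int_0^\tau t(t+\zeta)\,dw(t)}{w(\tau)^2},$$
where $w(\tau)=\int_0^\tau(t+\zeta)\,d\sigma(t)$. Since $\int v_-\,d\sigma\le\int v_+\,d\sigma$, it suffices to find $\zeta$ with $\kappa_-\le\kappa_+$.

**The case $m\ge2$.** Take $\zeta=0$. The density of $\sigma$ is nonincreasing on $[0,1]$, so $t^2$ is a convex function of $w$ that vanishes at $0$. Hence $t^2/w$ is nondecreasing, and so is $w^{-2}\int t^2\,dw$. The supremum is attained at $\tau=1$, where it equals $\kappa_+$.

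For $m=1$ we normalise $d\sigma=d\phi$ on $[0,\pi]$. For a parameter $\zeta$ define
$$A(\phi)=\int_0^\phi(\cos t-\zeta)\,dt=\sin\phi-\zeta\phi,$$
$$B(\phi)=\int_0^\phi\cos t\,(\cos t-\zeta)^2\,dt=A(\phi)+\sin\phi\,\big(\zeta^2-\zeta\cos\phi-\tfrac13\sin^2\phi\big).$$

**The case $m=1$, $z_0\ge\frac14$.** Take $\zeta=\frac14$. At $\phi=\arccos\frac14=1.318\ldots$ we have $A=0.638\ldots$ and $B=0.336\ldots$, so $\kappa_+=B/A^2>\frac34$. On the other hand $w(t)\ge\frac t4+\frac{t^2}2+\frac{t^4}8$, and therefore
$$\tfrac32w(t)-t\big(t+\tfrac14\big)\ge\tfrac t{16}(2-4t+3t^3)\ge0 .$$
Here the cubic has minimum $\frac29$ on $[0,1]$. Integrating against $dw$ gives $\kappa_-\le\frac34$.

**The case $m=1$, $0<z_0<\frac14$.** Here we argue directly, using $A$ and $B$ with $\zeta=z_0$. The function $A$ has one positive zero $\phi_*\in(\pi/2,\pi)$. It is positive before $\phi_*$, and negative and decreasing afterwards. We claim that
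$$B\ge A\ \text{ on }[\phi_*,\pi],\qquad 2B\ge A\ \text{ on }[0,\phi_*]. \tag{15}$$
On $[\phi_*,\pi)$ we have $z_0\ge\sin\phi/\phi$ and $\cos\phi<0$. Hence
$$z_0^2-z_0\cos\phi\ge\sin^2\phi\;\frac{1-\phi\cot\phi}{\phi^2}\ge\tfrac13\sin^2\phi,$$
which proves the first part. For the second, the derivative
$$(2B-A)'=(\cos\phi-z_0)(2\cos^2\phi-2z_0\cos\phi-1)$$
has successive signs $+,-,+,-$. So the only interior local minimum of $2B-A$ is at $\phi=\arccos z_0$, where its value is
$$\tfrac13\sqrt{1+3z_0^2-4z_0^6}-z_0\arccos z_0\ \ge\ \tfrac13-\tfrac14\arccos\tfrac14\ >0 .$$
Also $2B-A$ vanishes at $0$, and it is nonnegative at $\phi_*$ by the first part. This proves (15).

Let $\phi_t$ be the length of the interval $\{\phi\in[0,\pi]:s(\cos\phi)>t\}$, and put $t_*=s(\cos\phi_*)$. The layer cake formula gives
$$\int v\,d\sigma=\int_0^\infty A(\phi_t)\,dt,\qquad\int zv^2\,d\sigma=\int_0^\infty2t\,B(\phi_t)\,dt .$$
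For $t<t_*$ we have $\phi_t\ge\phi_*$, and $A(\phi_t)$ is nondecreasing in $t$. By (15) and Chebyshev's inequality,
$$\int_0^{t_*}2tB(\phi_t)\,dt\ge\int_0^{t_*}2tA(\phi_t)\,dt\ge t_*\int_0^{t_*}A(\phi_t)\,dt .$$
For $t\ge t_*$ we have $\phi_t\le\phi_*$, so $2tB(\phi_t)\ge t_*A(\phi_t)$. Adding the two ranges gives $\int zv^2\,d\sigma\ge t_*\int v\,d\sigma\ge0$. ∎

## D Proofs for Section 4

**Proof of Corollary 4.1.** A log-Sobolev inequality with constant $\alpha$ gives entropy decay at rate $2\alpha$ [4, Section 5.2]. On a complete weighted manifold with Bakry–Émery curvature bounded below, it also gives $W_2^2\le\frac2\alpha\mathrm{KL}$ [18]. Each conclusion linearises to the Poincaré inequality with the same constant [4, 18], so $\lambda_1$ is optimal in both.

The reverse kernel maps $\nu P_T$ to $\nu$ and $\mu$ to $\hat\nu$. The data processing inequality therefore gives $\mathrm{KL}(\nu\,|\,\hat\nu)\le\mathrm{KL}(\nu P_T\,|\,\mu)$. ∎

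**Proof of Corollary 4.2.** We use Gross's theorem in the following form [3; 4, Section 5.2]. If $\mathrm{Ent}_\mu(f^2)\le\frac2\lambda\mathcal E(f)+b\|f\|_2^2$ for all $f$, then $\|P_t\|_{p\to q}\le e^{b(1/p-1/q)}$ for $t\ge\tau/\lambda$.

Theorem 3.1 then gives norm one for $t\ge\tau/\lambda_1$. Since $j(\lambda)>-\infty$ for every $\lambda<c$, the norm is finite for $t>\tau/c$.

Suppose that the norm is one. Apply $P_t$ to $1+\varepsilon\varphi$, with $\varphi$ bounded and of mean zero, and expand to second order in $\varepsilon$. This gives $(q-1)\|P_t\varphi\|_2^2\le(p-1)\|\varphi\|_2^2$, and hence $t\ge\tau/\lambda_1$.

Finally, the radius solves $dr_t=(m\coth r_t-cr_t)\,dt+\sqrt2\,dB_t$, so it dominates a one dimensional OU process with the same starting point. For $s>0$ this gives
$$P_te^{sr}\ge\exp\Big(se^{-ct}r+\frac{s^2(1-e^{-2ct})}{2c}\Big).$$
As $s\to\infty$ we have $\log\|e^{sr}\|_p=ps^2/(2c)+O(s)$. Therefore
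$$\log\frac{\|P_te^{sr}\|_q}{\|e^{sr}\|_p}\ge\frac{s^2}{2c}\big((q-1)e^{-2ct}-(p-1)\big)+O(s),$$
which tends to infinity when $t<\tau/c$. ∎
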